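\documentclass[aps,pra,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumptions}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{Robust shadow estimation by counting Pauli pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized measurements can predict many properties of a quantum state from few copies, but noise in the measurement circuit biases the predictions. The robust shadow protocol [Chen, Yu, Zeng, and Flammia, PRX Quantum \textbf{2}, 030348 (2021)] removes this bias through calibration. Its sample complexity was established using Schur's lemma, the 3-design property of the Clifford group, and Weingarten calculus. Here we give a self-contained proof that needs none of these tools. One average over Pauli operators, followed by counting, yields the guarantees for both the global and the local Clifford group, including their stability under state preparation errors. The constants are smaller than the original ones. For $k$-local observables, the proof allows arbitrarily correlated noise and lowers the calibration cost from order $12^k$ to order $6^k$.
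\end{abstract}
\maketitle

\section{Introduction}

Reading useful information out of a large quantum device is difficult, because a complete description of its state takes exponentially many measurements. Shadow estimation~\cite{aaronson,hkp} asks only for a list of expectation values. In the scheme of Huang, Kueng, and Preskill~\cite{hkp}, each copy of the state is rotated by a random Clifford unitary and measured, and the number of copies grows logarithmically with the length of the list.

On real hardware, both the rotation and the measurement are imperfect. Chen, Yu, Zeng, and Flammia~\cite{cyzf} proved that unknown gate-independent noise can be calibrated away by running the same experiment on $\ket{0}^{\otimes n}$, at a modest cost in samples. Most of their proof is spent on variances. They use the fact that the Clifford group is a unitary 3-design~\cite{webb,zhu} to pass to Haar integrals, and evaluate these separately for calibration, for estimation, and for calibration with a faulty input, once for each of two groups. Koh and Grewal~\cite{kg} independently treated known noise through a general third-moment Haar identity. The recent extension to real Clifford circuits likewise relies on 3-designs and Weingarten calculus~\cite{hk}.

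Another line of research works directly with Pauli operators. Bertoni \emph{et al.}~\cite[Theorem~7]{bertoni} expressed the noiseless second moment through the probability that two Pauli strings are diagonalized together (see also Ref.~\cite{chokim}). Bu \emph{et al.}~\cite{bu} showed that Pauli invariance makes the noisy measurement channel diagonal, and a related twirl is used in readout error mitigation~\cite{bmt}. Closest to our argument, Brieger \emph{et al.}~\cite[Theorem~4]{brieger} bounded the variance of uncalibrated shadows even for gate-dependent noise. For the local Clifford group, they found that the noiseless bound survives. For the global group, their bound involves the $\ell_1$ norm of the Pauli coefficients of the observable. This can be exponentially larger than the Hilbert--Schmidt norm, so it does not give the theorem of Ref.~\cite{cyzf}.

In this work, we show that the Pauli approach proves that theorem in full. The key observation is that gate-independent noise gives all distinct commuting pairs of nonidentity Pauli strings one common weight, which is at most the noiseless weight in absolute value. The sum over pairs then reassembles into the square of the observable, and the weight never has to be computed. The resulting bound is uniform in the input state and in the noise. A single moment bound for each group therefore covers calibration, estimation, and faulty state preparation. Everything beyond elementary facts about Pauli matrices and probability is proved below.

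\section{Preliminaries}\label{sec:prelim}

We consider $n$ qubits and set $d=2^n$. A \emph{Pauli string} is an element of $\{I,X,Y,Z\}^{\otimes n}$. We write $z(P)\in\{0,1\}^n$ for the support of $P$, and $|P|=|z(P)|$ for its size. The diagonal strings are $Z^z=\bigotimes_iZ^{z_i}$, and all other strings have zero diagonal. Two strings either commute or anticommute, and a nonidentity string commutes with exactly half of the $d^2$ strings.

An observable has a real expansion $O=\sum_P\alpha_PP$, with
\begin{equation}\label{eq:parseval}
\sum_P\alpha_P^2=\Tr(O^2)/d\le\|O\|_\infty^2 .
\end{equation}
Its traceless part is $O_0=O-\Tr(O)I/d$. It is \emph{$k$-local} if it acts as the identity outside some set of $k$ qubits.

The group $\mathbb G$ will be either the global Clifford group $\Cl(2^n)$ or the local Clifford group $\Cl_2^{\otimes n}$. Both contain the Pauli strings and permute them, up to signs, by conjugation. We need the following standard facts~\cite{gottesman}, in which signs are ignored.
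\begin{itemize}
\item[\textbf{T1}] $\Cl_2^{\otimes n}$ is transitive on the strings with a given support.
\item[\textbf{T2}] $\Cl(2^n)$ is transitive on nonidentity strings, and on ordered pairs of distinct commuting nonidentity strings.
\end{itemize}
The first holds because single-qubit Cliffords permute $X,Y,Z$ transitively. For the second, take such a pair $(P,Q)$. Make $P$ diagonal using \textbf{T1}, and reduce it to $Z_1$ with CNOT and swap gates. Now $Q$ has the form $I\otimes Q'$ or $Z\otimes Q'$, with $Q'\ne I$. Reduce $Q'$ to $Z_2$ in the same way. If necessary, one more CNOT sends $Z_1Z_2$ to $Z_2$ while fixing $Z_1$.

\section{Robust shadow estimation and Pauli correlations}

We adopt the noise model of Ref.~\cite{cyzf}.

\begin{assumption}\leavevmode
\begin{itemize}
\item[\textbf{A1}] Rounds are independent. In a round with input $\rho$, a unitary $U$ is drawn uniformly from $\mathbb G$, and the outcome $b\in\{0,1\}^n$ occurs with probability $\bra b\Lambda(U\rho U^\dagger)\ket b$. The unknown channel $\Lambda$ depends on neither $U$ nor the round.
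\item[\textbf{A2}] The input $\ket{\bm 0}=\ket0^{\otimes n}$ can be prepared exactly.
\end{itemize}
\end{assumption}

Assumption \textbf{A2} is relaxed in Sec.~\ref{sec:sp}. Every estimator in the protocol is an instance of the random variable
\begin{equation}
s(A)=\bra bUAU^\dagger\ket b ,
\end{equation}
which is linear in $A$. The \emph{median of means} with parameters $(N,K)$ is the median of $K$ averages, each over $N$ fresh rounds.

\begin{protocol}[\textbf{RShadow}~\cite{cyzf}]\leavevmode
\begin{enumerate}
\item Calibration. Run $R_C=N_1K_1$ rounds on $\ket{\bm0}$. For the global group, let $\hat f$ be the median of means of $s(C)$, where
\begin{equation}
C=\frac{d\ket{\bm0}\!\bra{\bm0}-I}{d-1}.
\end{equation}
For the local group, let $\hat f_z$ be the median of means of $s(Z^z)$.
\item Estimation. Run $R_E=N_2K_2$ rounds on $\rho$. For each observable $O=\sum_P\alpha_PP$, output the median of means $\hat o$ of
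\begin{equation}\label{eq:estimator}
\hat o^{(r)}=\frac{\Tr O}{d}+\frac{s(O_0)}{\hat f}\quad\text{(global)},\qquad
\hat o^{(r)}=\sum_P\frac{\alpha_P\,s(P)}{\hat f_{z(P)}}\quad\text{(local)}.
\end{equation}
\end{enumerate}
\end{protocol}

Means and variances of $\hat o^{(r)}$ are always conditional on the calibration data.

The relevant noise parameters have a classical meaning. Send a uniformly random basis state through $\Lambda$, measure it, and let $e\in\{0,1\}^n$ mark the bits that were flipped. Define
\begin{equation}
F_Z=\Pr(e=0),\qquad
\Gamma(z)=\E(-1)^{z\cdot e}=\frac1d\Tr[Z^z\Lambda(Z^z)],\qquad
\gamma_k=\min_{|z|\le k}|\Gamma(z)| .
\end{equation}
The first two are the quantities $F_Z(\Lambda)$ and $\Gamma_\Lambda(z)$ of Ref.~\cite{cyzf}. Directly from the definition,
\begin{equation}\label{eq:Gamma}
\Gamma(0)=1,\qquad|\Gamma(z)|\le1,\qquad\sum_z\Gamma(z)=dF_Z,\qquad\Gamma(z)\ge2F_Z-1 .
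\end{equation}
If $\Lambda=\bigotimes_i\Lambda_i$ with $F_Z(\Lambda_i)\ge1-\xi>1/2$, then the bits of $e$ are independent, and so
\begin{equation}\label{eq:product}
\gamma_k\ge(1-2\xi)^k .
\end{equation}

Let $\chi_P=1$ if $UPU^\dagger$ is diagonal, and $\chi_P=0$ otherwise. Whatever the outcome $b$,
\begin{equation}\label{eq:abs}
|s(P)|=\chi_P .
\end{equation}
Thus noise can change only the sign of $s(P)$. The following lemma, a noisy version of the pair formula of Ref.~\cite{bertoni}, describes its effect on these signs.

\begin{lemma}\label{le:pair}
For either group, any state $\rho$, and any Pauli strings $P,Q$,
\begin{equation}
\E[s(P)s(Q)]=g(P,Q)\Tr(\rho PQ),\qquad g(P,Q)=\E_U[\chi_P\chi_Q\,\Gamma(w)],
\end{equation}
where $w$ is defined by $UPQU^\dagger=\pm Z^w$ on the event $\chi_P\chi_Q=1$. In particular, $\E\,s(P)=g(P,I)\Tr(\rho P)$.
\end{lemma}

\begin{proof}
Anticommuting strings are never diagonal together, so for them both sides vanish. Otherwise $R=PQ$ is a Pauli string up to sign, and $s(P)s(Q)=\chi_P\chi_Q\,s(R)$. Averaging over $b$ gives
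\begin{equation}\label{eq:born}
\E[s(P)s(Q)]=\E_U\,\chi_P\chi_Q\Tr\!\left[URU^\dagger\,\Lambda(U\rho U^\dagger)\right].
\end{equation}
Replace $U$ by $UW$, where $W$ is an independent uniform Pauli string. This changes neither the distribution of $U$ nor the value of $\chi_P\chi_Q$. Writing $WRW=c_WR$ with $c_W=\pm1$, its only effect on Eq.~\eqref{eq:born} is to replace $\rho$ by
\begin{equation}
\E_W[c_W\,W\rho W]=\Tr(\rho R)\,R/d .
\end{equation}
To check this equality, expand $\rho=\sum_S\Tr(\rho S)S/d$. The term $S$ is multiplied by $+1$ or $-1$ according to whether $W$ commutes with $RS$, and this sign averages to zero unless $S=\pm R$. Finally, $\Tr[URU^\dagger\Lambda(URU^\dagger)]/d=\Gamma(w)$.
\end{proof}

\section{Guarantees for the global Clifford group}

The first result contains Theorems~1 and~2 of Ref.~\cite{cyzf}. The symbol $\tO$ hides logarithmic factors.

\begin{theorem}[Informal]\label{th:gl}
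Let $\mathbb G=\Cl(2^n)$ and $F_Z\gg1/d$. After $R_C=\tO(\varepsilon_1^{-2}F_Z^{-2})$ calibration rounds, with high probability the bias of $\hat o^{(r)}$ is at most $\varepsilon_1\|O\|_\infty$ for all $O$ and $\rho$. A further $R_E=\tO(\varepsilon_2^{-2}F_Z^{-2}\log M)$ rounds determine $M$ expectation values $\Tr(O_i\rho)$, with $\Tr(O_i^2)\le1$, to within $\varepsilon_1+\varepsilon_2$.
\end{theorem}

The precise statements and proofs are in Appendix~\ref{app:gl}. They follow from the inequality $\E\,s(A)^2\le3\Tr(A^2)/(d+1)^2$ for traceless observables $A$, whose right side involves neither $\rho$ nor $\Lambda$. The factor $F_Z^{-2}$ arises only because the noise shrinks the mean of $s(A)$.

\section{Guarantees for the local Clifford group}

The next result contains Theorems~3 and~4 of Ref.~\cite{cyzf}, with the noise dependence of their rigorous versions.

\begin{theorem}[Informal]\label{th:lc}
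Let $\mathbb G=\Cl_2^{\otimes n}$ and $\gamma_k>0$. After $R_C=\tO(6^k\varepsilon_1^{-2}\gamma_k^{-2})$ calibration rounds, with high probability the bias of $\hat o^{(r)}$ is at most $\varepsilon_1\|O\|_\infty$ for all $k$-local $O$ and all $\rho$. A further $R_E=\tO(4^k\varepsilon_2^{-2}\gamma_k^{-2}\log M)$ rounds determine the expectation values of $M$ $k$-local observables, with $\|O_i\|_\infty\le1$, to within $\varepsilon_1+\varepsilon_2$.
\end{theorem}

The precise statements and proofs are in Appendix~\ref{app:lc}. Any channel obeys $\gamma_k\ge2F_Z-1$. For weak product noise, Eq.~\eqref{eq:product} gives $\gamma_k^{-2}\le(1-2\xi)^{-2k}\approx e^{4k\xi}$, which is the overhead found in Ref.~\cite{cyzf}. The estimation theorem there assumes product noise and has $12^k$ in place of $6^k$.

\section{Stability under state preparation noise}\label{sec:sp}

Suppose now that the calibration rounds receive a fixed state $\rho_{\bm0}$ in place of $\ket{\bm0}$. Our moment bounds hold for every input, so only the shift of the calibration mean needs attention. This recovers Theorems~5 and~6 of Ref.~\cite{cyzf}.

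\begin{theorem}[Informal]\label{th:sp}
The following hold with high probability, to first order in the errors. For the global group, if $\bra{\bm0}\rho_{\bm0}\ket{\bm0}\ge1-\varepsilon_{\rm SP}$ and $F_Z\gg1/d$, then $\tO(\varepsilon^{-2}F_Z^{-2})$ calibration rounds leave a bias of at most $(\varepsilon+2\varepsilon_{\rm SP})\|O\|_\infty$. For the local group, if each qubit of $\rho_{\bm0}$ has fidelity at least $1-\xi_{\rm SP}$ with $\ket0$, then $\tO(3^k\varepsilon^{-2}\gamma_k^{-2})$ calibration rounds leave a bias of at most $(\varepsilon+2k\xi_{\rm SP})2^{k/2}\|O\|_\infty$ for $k$-local $O$.
\end{theorem}

Appendix~\ref{app:sp} proves a version valid to all orders. The state $\rho_{\bm0}$ need not be a product state.

\section{Concluding remarks}

We have derived the guarantees of robust shadow estimation from Lemma~\ref{le:pair} and two counting arguments. No Haar integral appears, and the only noise-dependent quantities that we evaluate are first moments.

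Several ingredients come from earlier work. Transitivity on Pauli pairs also underlies the proofs that the Clifford group is a 3-design~\cite{webb,zhu}, and the pair probability in Eq.~\eqref{eq:g} also enters the variance bound of Ref.~\cite{brieger}. The weights in our Cauchy--Schwarz step for the local group are those of Ref.~\cite{hkp}. We apply them to each round before averaging, which removes the moment calculation and explains the insensitivity to noise found in Ref.~\cite{brieger}. The latter paper also bounds a bias by a Hilbert--Schmidt norm, as we do in Eq.~\eqref{eq:biaslc}. Our contribution is the short route from these ingredients to the complete theorem.

The proof also shows where gate independence matters. For the local group, it is needed only to identify the mean. For the global group, it additionally gives the commuting pairs a common weight. It would be interesting to know which gate-dependent noise models keep these weights close enough together to preserve a Hilbert--Schmidt bound.

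\appendix

\section{Statistical preliminaries}

We include the usual proof of the median-of-means bound~\cite{jvv} in order to fix the constants.

\begin{lemma}\label{le:mom}
Let $\hat\mu$ be the median of means of independent copies of a random variable with mean $\mu$ and variance at most $\sigma^2$. If $N\ge11\sigma^2/t^2$ and $K\ge2\ln(1/\delta)$, then $\Pr(|\hat\mu-\mu|>t)\le\delta$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, each average misses $\mu$ by more than $t$ with probability at most $1/11$. If the median misses, so do at least $K/2$ of the averages. A union bound over subsets shows that this has probability at most $2^K11^{-K/2}\le e^{-K/2}\le\delta$.
\end{proof}

We also use the following consequence of the triangle inequality, for $f\ne0$ and $0\le\eta<1$:
\begin{equation}\label{eq:ratio}
|\hat f-f|\le\eta|f|\quad\Longrightarrow\quad|f/\hat f-1|\le\frac{\eta}{1-\eta}.
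\end{equation}
The last fraction equals $\varepsilon$ when $\eta=(1+1/\varepsilon)^{-1}$. Below, all accuracy parameters are positive and all failure probabilities lie in $(0,1)$.

\section{Sample complexity with the global Clifford group}\label{app:gl}

In this appendix $\mathbb G=\Cl(2^n)$, and we assume that $\Delta=|F_Z-1/d|$ is nonzero.

\begin{proposition}\label{pr:gl}
Let $f=(dF_Z-1)/(d^2-1)$. For any state $\rho$ and any traceless observable $A$,
\begin{equation}
\E\,s(A)=f\Tr(\rho A),\qquad
\E\,s(A)^2\le\frac{3\Tr(A^2)}{(d+1)^2}=\frac{3f^2}{\Delta^2}\Big(1-\frac1d\Big)^2\Tr(A^2).
\end{equation}
\end{proposition}

\begin{proof}
Write $A=\sum_{P\ne I}\alpha_PP$ and $a=\sum_P\alpha_P^2=\Tr(A^2)/d$. For $P\ne I$, fact \textbf{T2} shows that $UPU^\dagger$ is, up to sign, uniform over the $d^2-1$ nonidentity strings. Of these, $d-1$ are diagonal. By Eqs.~\eqref{eq:Gamma} and~\eqref{eq:abs},
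\begin{equation}
g(P,I)=\frac{1}{d^2-1}\sum_{w\ne0}\Gamma(w)=f,\qquad\E\,s(P)^2=\frac1{d+1}.
\end{equation}
The formula for the mean now follows from Lemma~\ref{le:pair}.

There are $(d^2-1)(d^2/2-2)$ ordered pairs of distinct commuting nonidentity strings, and $(d-1)(d-2)$ of them consist of two diagonal strings. By \textbf{T2}, conjugation by $U$ sends any such pair to a uniformly random one, up to signs. Hence $g(P,Q)$ has the same value $g$ on all these pairs. Since $|\Gamma|\le1$,
\begin{equation}\label{eq:g}
|g|\le\frac{(d-1)(d-2)}{(d^2-1)(d^2/2-2)}=\frac{2}{(d+1)(d+2)}.
\end{equation}
(For $d=2$ there are no such pairs, and we put $g=0$.)

Anticommuting pairs contribute nothing to $s(A)^2$. They also cancel in $A^2$, so that
\begin{equation}
\sum_{P\ne Q,\;PQ=QP}\alpha_P\alpha_Q\,PQ=A^2-aI .
\end{equation}
Lemma~\ref{le:pair} therefore gives
\begin{equation}
\E\,s(A)^2=\frac{a}{d+1}+g\left[\Tr(\rho A^2)-a\right].
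\end{equation}
As $0\le\Tr(\rho A^2)\le da$, the bracket is at most $(d-1)a$ in absolute value. Thus
\begin{equation*}
\E\,s(A)^2\le\frac{a}{d+1}\left(1+\frac{2(d-1)}{d+2}\right)=\frac{3\Tr(A^2)}{(d+1)(d+2)}.\qedhere
\end{equation*}
\end{proof}

\subsection{Calibration procedure}

\begin{theorem}\label{th:glcal}
Let $N_1\ge33(1+1/\varepsilon)^2\Delta^{-2}$ and $K_1\ge2\ln(1/\delta)$. With probability at least $1-\delta$, we have $|f/\hat f-1|\le\varepsilon$, and consequently
\begin{equation}
|\E\,\hat o^{(r)}-\Tr(O\rho)|\le\varepsilon\|O_0\|_\infty\qquad\text{for all $O$ and $\rho$.}
\end{equation}
\end{theorem}

\begin{proof}
The observable $C$ is traceless, with $\bra{\bm0}C\ket{\bm0}=1$ and $\Tr(C^2)=d/(d-1)$. By Proposition~\ref{pr:gl}, $s(C)$ has mean $f$ and variance at most $3f^2/\Delta^2$. Lemma~\ref{le:mom} with $t=|f|/(1+1/\varepsilon)$, followed by Eq.~\eqref{eq:ratio}, proves the first claim. The second follows because, by Eq.~\eqref{eq:estimator} and Proposition~\ref{pr:gl},
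\begin{equation}\label{eq:biasgl}
\E\,\hat o^{(r)}-\Tr(O\rho)=(f/\hat f-1)\Tr(O_0\rho).
\end{equation}
\end{proof}

\subsection{Estimation procedure}

\begin{theorem}\label{th:glest}
Let $\Tr(O_i^2)\le1$ for $i=1,\dots,M$. Calibrate as in Theorem~\ref{th:glcal} with $(\varepsilon,\delta)=(\varepsilon_1,\delta_1)$, and take
\begin{equation}
N_2\ge33(1+\varepsilon_1)^2\varepsilon_2^{-2}\Delta^{-2},\qquad K_2\ge2\ln(M/\delta_2).
\end{equation}
With probability at least $1-\delta_1-\delta_2$, all $i$ satisfy $|\hat o_i-\Tr(O_i\rho)|\le\varepsilon_1+\varepsilon_2$.
\end{theorem}

\begin{proof}
Fix calibration data with $|f/\hat f-1|\le\varepsilon_1$. Each $O=O_i$ has $\|O_0\|_\infty^2\le\Tr(O_0^2)\le1$. Its bias is therefore at most $\varepsilon_1$, and Proposition~\ref{pr:gl} gives $\Var\hat o^{(r)}\le3(1+\varepsilon_1)^2/\Delta^2$. Apply Lemma~\ref{le:mom} with $t=\varepsilon_2$ and take a union bound over $i$.
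\end{proof}

Ignoring rounding to integers, as Ref.~\cite{cyzf} does, the sample numbers are
\begin{equation}
R_C=\frac{66(1+\varepsilon_1)^2}{\varepsilon_1^2\Delta^2}\ln\frac1{\delta_1},\qquad
R_E=\frac{66(1+\varepsilon_1)^2}{\varepsilon_2^2\Delta^2}\ln\frac M{\delta_2}.
\end{equation}
Both are below those of Theorems~7 and~8 of Ref.~\cite{cyzf}, where the numerators are $136(1+\varepsilon_1^2)(1+1/d)^2$ and $204(1+\varepsilon_1)^2$.

\section{Sample complexity with the local Clifford group}\label{app:lc}

In this appendix $\mathbb G=\Cl_2^{\otimes n}$, $1\le k\le n$, and $\Lambda$ is any channel with $\gamma_k>0$.

\begin{proposition}\label{pr:lc}
Let $f_z=3^{-|z|}\Gamma(z)$. For any state $\rho$ and any Pauli string $P$,
\begin{equation}\label{eq:lcmom}
\E\,s(P)=f_{z(P)}\Tr(\rho P),\qquad\E\,s(P)^2=3^{-|P|}.
\end{equation}
If $P$ ranges over the strings supported within a fixed set of $k$ qubits, then for any real coefficients $\beta_P$,
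\begin{equation}\label{eq:lcvar}
\E\Big(\sum_P3^{|P|}\beta_P\,s(P)\Big)^2\le4^k\sum_P\beta_P^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \textbf{T1}, $UPU^\dagger$ is, up to sign, uniform over the $3^{|P|}$ strings with support $z(P)$. The only diagonal one is $Z^{z(P)}$. Hence $g(P,I)=f_{z(P)}$ and $\E\chi_P=3^{-|P|}$, and Eq.~\eqref{eq:lcmom} follows from Lemma~\ref{le:pair} and Eq.~\eqref{eq:abs}.

In every round, Eq.~\eqref{eq:abs} and the Cauchy--Schwarz inequality give
\begin{equation}
\Big(\sum_P3^{|P|}\beta_P\,s(P)\Big)^2\le\Big(\sum_P3^{|P|}\chi_P\Big)\Big(\sum_P3^{|P|}\chi_P\,\beta_P^2\Big).
\end{equation}
A given $U$ diagonalizes exactly one string with each support, so the first factor always equals $\sum_j\binom kj3^j=4^k$. The second factor has mean $\sum_P\beta_P^2$.
\end{proof}

\subsection{Calibration procedure}

\begin{theorem}\label{th:lccal}
Let $N_1\ge11\cdot3^k(1+1/\varepsilon)^2\gamma_k^{-2}$ and $K_1\ge2\ln(n^k/\delta)$. With probability at least $1-\delta$, we have $|f_z/\hat f_z-1|\le\varepsilon$ for all $|z|\le k$, and consequently
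\begin{equation}
|\E\,\hat o^{(r)}-\Tr(O\rho)|\le\varepsilon\,2^{k/2}\|O\|_\infty\qquad\text{for all $k$-local $O$ and all $\rho$.}
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:lcmom}, on input $\ket{\bm0}$ the variable $s(Z^z)$ has mean $f_z$ and variance at most $3^{-|z|}\le3^kf_z^2/\gamma_k^2$. We have $\hat f_0=f_0=1$, and there are at most $n^k$ nonzero $z$ with $|z|\le k$. Lemma~\ref{le:mom} with $t=|f_z|/(1+1/\varepsilon)$, a union bound, and Eq.~\eqref{eq:ratio} prove the first claim.

By Eqs.~\eqref{eq:estimator} and~\eqref{eq:lcmom}, the bias is $\Tr(\rho B)$, where $B=\sum_P(f_{z(P)}/\hat f_{z(P)}-1)\alpha_PP$. Here $B=\tilde B\otimes I$ for an operator $\tilde B$ on $k$ qubits. Using Eq.~\eqref{eq:parseval} for $\tilde B$ and for $O$,
\begin{equation}\label{eq:biaslc}
|\Tr(\rho B)|^2\le\Tr(\tilde B^2)\le2^k\,\|O\|_\infty^2\max_{|z|\le k}|f_z/\hat f_z-1|^2 .
\end{equation}
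This proves the second claim.
\end{proof}

\subsection{Estimation procedure}

\begin{theorem}\label{th:lcest}
Let $O_1,\dots,O_M$ be $k$-local, with $\|O_i\|_\infty\le1$. Calibrate as in Theorem~\ref{th:lccal} with $(\varepsilon,\delta)=(2^{-k/2}\varepsilon_1,\delta_1)$, and take
\begin{equation}
N_2\ge11\cdot4^k(1+\varepsilon_1)^2\varepsilon_2^{-2}\gamma_k^{-2},\qquad K_2\ge2\ln(M/\delta_2).
\end{equation}
With probability at least $1-\delta_1-\delta_2$, all $i$ satisfy $|\hat o_i-\Tr(O_i\rho)|\le\varepsilon_1+\varepsilon_2$.
\end{theorem}

\begin{proof}
Fix calibration data for which the conclusion of Theorem~\ref{th:lccal} holds, so that each bias is at most $\varepsilon_1$. For $O=O_i$, the estimator $\hat o^{(r)}$ is the sum in Eq.~\eqref{eq:lcvar} with
\begin{equation}
\beta_P=\frac{f_{z(P)}}{\hat f_{z(P)}}\,\frac{\alpha_P}{\Gamma(z(P))},\qquad|\beta_P|\le\frac{1+\varepsilon_1}{\gamma_k}\,|\alpha_P| .
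\end{equation}
By Eq.~\eqref{eq:parseval}, its variance is at most $4^k(1+\varepsilon_1)^2/\gamma_k^2$. Apply Lemma~\ref{le:mom} with $t=\varepsilon_2$ and take a union bound over $i$.
\end{proof}

Again ignoring rounding, the sample numbers are
\begin{equation}
R_C=\frac{22\cdot3^k}{\gamma_k^2}\Big(1+\frac{2^{k/2}}{\varepsilon_1}\Big)^2\ln\frac{n^k}{\delta_1},\qquad
R_E=\frac{22\cdot4^k(1+\varepsilon_1)^2}{\varepsilon_2^2\,\gamma_k^2}\ln\frac M{\delta_2}.
\end{equation}
Theorem~\ref{th:lccal} implies Theorem~9 of Ref.~\cite{cyzf}. Together with Eq.~\eqref{eq:product}, Theorem~\ref{th:lcest} implies Theorem~10 there, which has prefactors $68$ and $34$, and $2^k$ in place of $2^{k/2}$.

\section{Faulty state preparation}\label{app:sp}

\begin{theorem}\label{th:sprig}
Run the calibration on $\rho_{\bm0}$, with the parameters of Theorem~\ref{th:glcal} or Theorem~\ref{th:lccal}. Under the fidelity assumptions on $\rho_{\bm0}$ in Theorem~\ref{th:sp}, set $\tau=\varepsilon_{\rm SP}\,d/(d-1)$ for the global group and $\tau=2k\xi_{\rm SP}$ for the local group. If $\varepsilon+\tau<1$, then with probability at least $1-\delta$, all states $\rho$ satisfy
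\begin{equation}
|\E\,\hat o^{(r)}-\Tr(O\rho)|\le\frac{\varepsilon+\tau}{1-\varepsilon-\tau}\times
\begin{cases}
\|O_0\|_\infty&\text{for all $O$ (global)},\\
2^{k/2}\|O\|_\infty&\text{for all $k$-local $O$ (local)}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By Propositions~\ref{pr:gl} and~\ref{pr:lc}, the calibration variables obey the same variance bounds as before, and their means become $f\Tr(\rho_{\bm0}C)$ and $f_z\Tr(\rho_{\bm0}Z^z)$. Both traces lie in $[1-\tau,1]$. For $C$ this follows from its definition. For $Z^z$ with $|z|\le k$, an ideal measurement of $\rho_{\bm0}$ finds a $1$ somewhere on the support of $z$ with probability at most $k\xi_{\rm SP}$.

Applying Lemma~\ref{le:mom} as before, with probability at least $1-\delta$ we have $|\hat f-f|\le(\varepsilon+\tau)|f|$ in the global case, and $|\hat f_z-f_z|\le(\varepsilon+\tau)|f_z|$ for all $|z|\le k$ in the local case. Now combine Eq.~\eqref{eq:ratio} with Eq.~\eqref{eq:biasgl} or Eq.~\eqref{eq:biaslc}.
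\end{proof}

Each eigenvalue of $O$ differs from the mean eigenvalue by at most $2(1-1/d)\|O\|_\infty$. Hence $(\varepsilon+\tau)\|O_0\|_\infty\le(2\varepsilon+2\varepsilon_{\rm SP})\|O\|_\infty$, and halving $\varepsilon$ gives the global bounds in the form stated in Theorems~\ref{th:gl} and~\ref{th:sp}.

\end{document}
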